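\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Cech}{\v{C}ech }
\newcommand{\C}{\check{C}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\capa}{cap}

\title{Euclidean Models of Persistent Homology with Gaussian Kernels:\\ a Square-Root Law in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boissonnat and Dutta approximate the persistent homology of $n$ points in $\R^D$ of diameter $r$, under the Gaussian kernel power distance with centers in the feature space, by that of a weighted point set in $\R^t$. Their $t$ has order $\e^{-2}\log n$ or $D\e^{-2}\log(Dr/\e)$. We ask how small $t$ can be, for small $\e$, when the target is an arbitrary finite weighted point set and the persistence diagram must be preserved in all degrees within a factor $1+\e$.

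For fixed $D$ the worst-case answer is $\e^{-1/2}$, up to a factor $O(\log^D(1/\e))$, whatever the size and diameter of the data. For every $D$ it lies between $\Omega(D\e^{-1/2})$ and $O(D\e^{-1}\log(D/\e))$. The exponent remains $1/2$ for $D=o(\log(1/\e))$, but we construct datasets in dimension $D=\e^{-o(1)}$ that need $t=\e^{-1+o(1)}$. We also show that, for fixed $D$ and $\e$ and large $n$, the maximum number of bars of ratio above $1+\e$ is $n^{\Theta(1/\sqrt\e)}$. The lower bounds on $t$ apply to every embedding. The upper bounds are existence results that use additional points and freely chosen weights.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Persistent homology (PH) summarizes a point cloud by the scales at which the holes of a growing union of balls appear and disappear. To make this summary robust to outliers, Phillips, Wang and Zheng~\cite{PWZ} measured distances with a Gaussian kernel, and weighted each point by its kernel distance to the whole dataset. The result is the \emph{Gaussian kernel power distance} (GKPD). It is a Euclidean power distance, but in the feature space of the kernel, which is infinite-dimensional even when the data lie on a line. We study how many dimensions its PH really needs.

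\paragraph*{Dimension Reduction for the Kernel Power Distance}
Random projections to $O(\e^{-2}\log n)$ dimensions preserve the PH of $n$ points within a factor $1+\e$, both for the Euclidean distance~\cite{Sheehy,Lotz} and for the $k$-distance~\cite{ABDL}. For the GKPD, Boissonnat and Dutta~\cite{BD23} apply Random Fourier Features~\cite{RR,CP} and recompute the weights in the image. They state target dimensions $O(\e^{-2}\log n)$ and, for data of diameter $r$ in $\R^D$, $O(D\e^{-2}\log(Dr/\e))$. The conference version~\cite{BD24} obtains the first bound under a stable rank condition. Dutta and Dutta~\cite{DD1,DD2} treat samples of a $d$-dimensional manifold of normalized volume $V$ with $O(\e^{-2}(d+\log V))$ features, and with an interleaving factor that depends on the kernel centroid of the sample. Each of these bounds is quadratic in $1/\e$ and grows with the size or the extent of the data.

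\paragraph*{Lower Bounds}
It is suggested in~\cite{BD23} that the target dimension is optimal because the Johnson--Lindenstrauss bound is. The optimal dimension for Euclidean distances is indeed known~\cite{LN,Jain}, and there are lower bounds for Random Fourier Features~\cite{CP,DD2}. However, these results concern maps that preserve all pairwise distances. They do not apply to a method that only has to reproduce the persistence diagram, and which may add points, as some approximation schemes do~\cite{CKR2}, or choose its own weights.

\paragraph*{Long Bars}
What every method must reproduce are the long bars of the diagram. Choudhary, Kerber and Raghvendra~\cite{CKR1}, and recently McCabe~\cite{McCabe}, count long bars to bound the size of approximate filtrations from below. Edelsbrunner, Kahle and Kanazawa~\cite{EKK} show that in a Euclidean space of fixed dimension only $O(n)$ \Cech bars span a given interval $[1,1+\e]$. Balitskiy, Coskunuzer and M\'emoli~\cite{BCM} bound the lengths of bars by geometric widths of the data. For our question the relevant quantity is the largest \emph{homological degree} of a long bar.

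\subsection{Our Contribution}

Call a finite weighted point set in $\R^t$ an \emph{$\e$-model} of a dataset if its \Cech diagram agrees with the GKPD diagram of the dataset within a factor $1+\e$, in all degrees. Here, as in the proofs of~\cite{BD23}, the centers of enclosing balls are taken in the feature space. Let $t(D,\e)$ be the least dimension in which every finite subset of $\R^D$ has an $\e$-model. It is not evident that this number is finite. Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, gives the following bounds for small $\e$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Dimension of the data & Lower bound on $t(D,\e)$ & Upper bound on $t(D,\e)$\\ \hline
$D$ fixed & $\Omega(\e^{-1/2})$ & $O(\e^{-1/2}\log^D(1/\e))$\\
$D=o(\log(1/\e))$ & $\Omega(\e^{-1/2})$ & $\e^{-1/2-o(1)}$\\
$\exp(\log^{2/3}(1/\e))\le D\le\e^{-o(1)}$ & $\e^{-1+o(1)}$ & $\e^{-1-o(1)}$\\
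every $D$ & $\Omega(D\e^{-1/2})$ & $O(D\e^{-1}\log(D/\e))$
\end{tabular}
\end{center}

Thus, for general models, the bound $D\e^{-2}\log(Dr/\e)$ can lose its dependence on the diameter and one factor of $1/\e$. No bound that is polynomial in $D$ can have a smaller power of $1/\e$. In fixed dimension the exponent drops to $1/2$ and no further. We also show that, for fixed $D$ and $\e$, the worst-case number of long bars grows as $n^{\Theta(1/\sqrt\e)}$ (Theorem~\ref{thm:count}).

The lower bounds hold in particular for any embedding of the data, with any rule for the weights. The models that attain the upper bounds are built from the diagram itself, and we claim no bound on their size or on the time needed to find them. Some freedom of this kind is necessary: with recomputed weights, the dimension must grow with $n$ (Remark~\ref{rem:recomputed}).

The square root comes from the positivity of the Gaussian kernel. A simplex spread over $m$ distant regions enters the filtration at a scale where adding one more vertex costs only $O(1/m^2)$. So a long bar involves only $O(1/\sqrt\e)$ regions at a time, and in low dimension each region contributes few directions of the feature space. To break this law in higher dimension, we show that a random subset of a small hypercube forms a long-lived sphere in the low-degree polynomial features.

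\paragraph*{Organization of paper}
Section~\ref{sec:backgd} fixes the definitions. Section~\ref{sec:scales} describes the simplices that occur at the scale of a long bar, and Section~\ref{sec:upper} uses this description to bound the degree and the number of long bars. Section~\ref{sec:lower} contains the two constructions. We prove the main theorem in Section~\ref{sec:main} and list open questions in Section~\ref{sec:concl}.

\section{Background}
\label{sec:backgd}

Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line. We assume throughout that $\e>0$ is smaller than a suitable absolute constant, in particular that $\e\le 1/100$. A \emph{dataset} is a finite subset of $\R^D$ with at least two points.

\subsection{Persistent Homology}

Consider finitely many points $y_i$ of a Hilbert space, with negative weights $w_i$. The squared radius of a set $\sigma$ of indices is
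\[
\rad^2(\sigma)=\min_x\max_{i\in\sigma}\big(\|x-y_i\|^2-w_i\big).
\]
The \emph{weighted \Cech complex} at scale $a$ consists of the simplices with $\rad^2(\sigma)\le a$. We index filtrations by the squared radius; using the radius changes $\e$ only by a constant factor. The center $x$ can be restricted to the span of the points. By the Persistent Nerve Lemma~\cite{CO}, the filtration has the same PH as the unions of the balls $\{x:\|x-y_i\|^2-w_i\le a\}$ in this span.

Homology is taken over an arbitrary fixed field. The persistence diagram is a multiset of bars $[b,d)$, each with a degree. Exactly one bar is infinite, and it has degree $0$. The \emph{ratio} of a bar is $d/b$, and the bar is \emph{$\e$-long} if $d/b>1+\e$.

Two diagrams are \emph{$\beta$-close} if there is a partial matching between bars of equal degree such that matched endpoints differ by a factor of at most $\beta$, and unmatched bars have ratio at most $\beta^2$. Closeness factors multiply under composition. By the stability theorem~\cite{BL}, multiplicatively $\beta$-interleaved filtrations have $\beta$-close diagrams.

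\subsection{The Gaussian Kernel Power Distance}

We rescale the data so that the bandwidth is $1$. Let $\phi:\R^D\to\calH$ be the feature map of the Gaussian kernel:
\[
K(p,q)=e^{-\|p-q\|^2/2}=\langle\phi(p),\phi(q)\rangle .
\]
The map $\phi$ is $1$-Lipschitz and takes values in the unit sphere. For any $z\in\R^D$, expanding $e^{\langle p-z,q-z\rangle}$ identifies $\calH$ with the sum of the symmetric tensor powers of $\R^D$, in such a way that
\begin{equation}
\label{eq:taylor}
\phi(p)=e^{-\|p-z\|^2/2}\Big((p-z)^{\otimes l}/\sqrt{l!}\Big)_{l\ge0}.
\end{equation}
These are the Taylor features at $z$; see, e.g.,~\cite{CKS}.

For a dataset $P$, let $\mu=\frac1{|P|}\sum_{p\in P}\phi(p)$ and $v_p=\phi(p)-\mu$. Since $\|\mu\|<1$, every $v_p$ is non-zero. The GKPD weight of $p$ is $-\|v_p\|^2$. The \emph{GKPD filtration} $(\C_a)$ is the weighted \Cech filtration of the points $\phi(p)$, or equivalently of the points $v_p$, with these weights. Thus
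\[
\rad^2(\sigma)=\min_x\max_{p\in\sigma}F_p(x),\qquad F_p(x):=\|x-v_p\|^2+\|v_p\|^2 .
\]
The vertices of $\C_a$ are the points with $\|v_p\|^2\le a$. We write $\C_a[Q]$ for the subcomplex induced on $Q\subseteq P$, with the weights unchanged.

\begin{remark}
This is the filtration analyzed in~\cite[Sections~3 and~4]{BD23} and in~\cite{DD2}. Restricting the centers to $\phi(\R^D)$ gives a different filtration, by unions of balls in $\R^D$, which has no homology in degrees $D$ and above. Our results are not about that filtration.
\end{remark}

Let $\Delta_\sigma$ be the set of probability vectors supported on $\sigma$. We regard every complex on $P$ as a subset of $\Delta_P$. The minimax theorem gives the following form of the Decomposition Lemma of~\cite{BD23}:
\begin{equation}
\label{eq:dual}
\rad^2(\sigma)=\max_{\lambda\in\Delta_\sigma}\Phi(\lambda),\qquad
\Phi(\lambda):=\min_x\sum_p\lambda_pF_p(x)=2\sum_p\lambda_p\|v_p\|^2-\Big\|\sum_p\lambda_pv_p\Big\|^2 .
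\end{equation}
The center of $\sigma$ is $\sum_p\lambda_pv_p$ for a maximizing $\lambda$. Put $x_\lambda=\sum_p\lambda_p\phi(p)$. Expanding the squares, we get
\begin{equation}
\label{eq:energy}
\Phi(\lambda)=2+2\|\mu\|^2-\|x_\lambda+\mu\|^2=T-\calE(\lambda),
\end{equation}
where
\[
T:=2+\|\mu\|^2\in[2,3],\qquad \calE(\lambda):=\|x_\lambda\|^2+2\langle x_\lambda,\mu\rangle\ge0 .
\]
So $\sigma\in\C_a$ if and only if $\calE\ge T-a$ on all of $\Delta_\sigma$.

\begin{definition}[Euclidean Model]
An \emph{$\e$-model} of $P$ in $\R^t$ is a finite set of points of $\R^t$, with arbitrary negative weights, whose weighted \Cech diagram is $(1+\e)$-close to the GKPD diagram of $P$. We let $t(D,\e)$ be the least $t\ge1$ such that every dataset in $\R^D$ has an $\e$-model in $\R^t$. We let $\kappa(D,\e)$ be the supremum of the degrees of the $\e$-long bars in the GKPD diagrams of all datasets in $\R^D$.
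\end{definition}

Lemma~\ref{l:model} will show that $t$ and $\kappa$ are essentially equal. Until then we work with $\kappa$.

\section{Simplices at Persistent Scales}
\label{sec:scales}

In this section and the next, we write $a'=(1+\e)a$. We call the scale $a$ \emph{$\e$-persistent} if the map $\tilde H_j(\C_a)\to\tilde H_j(\C_{a'})$ on reduced homology is non-zero for some $j\ge0$. This holds whenever $a$ is the birth of a finite $\e$-long bar, with $j$ the degree of that bar.

\begin{lemma}[Cone Lemma]
\label{l:cone}
If $a$ is $\e$-persistent, then $T-a'\ge\sqrt\e/2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:cone}]
Let $g=T-a$. We have $g>0$, since otherwise $\C_a$ is the full simplex. Fix any $p_0\in P$. Let $\sigma\in\C_a$, $\lambda\in\Delta_\sigma$ and $s\in[0,1]$. All kernel values are non-negative, so
\[
\calE\big((1-s)\lambda+s\delta_{p_0}\big)\ \ge\ (1-s)^2\calE(\lambda)+s^2\ \ge\ (1-s)^2g+s^2\ \ge\ \frac g{1+g}\ \ge\ g-g^2 .
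\]
Hence $\sigma\cup\{p_0\}\in\C_{a+g^2}$, and the inclusion $\C_a\subseteq\C_{a+g^2}$ factors through a cone. It follows that $g^2>\e a$. If $a\ge1$ this gives $g>\sqrt\e$, and if $a<1$ then $g>1$. Finally $a<3$, so $T-a'\ge\sqrt\e-3\e\ge\sqrt\e/2$.
\end{proof}

The next lemma turns this into a geometric restriction. It uses the specific form of the GKPD weights: $\mu$ is an average of feature vectors, so it cannot correlate strongly with many distant points.

\begin{lemma}[Covering Lemma]
\label{l:cover}
Let $a$ be $\e$-persistent and let $\sigma\in\C_{a'}$.
\begin{enumerate}
\item[(i)] If $S\subseteq\sigma$ satisfies $\sum_{q\in S}K(z,q)\le R$ for all $z\in\R^D$, then $|S|\le6R/\sqrt\e$.
\item[(ii)] Let $\ell=\sqrt{a'}$ if $a'\le1/4$ and $\ell=1$ otherwise, so that $\ell^2\le\min\{1,5a\}$. Partition $\R^D$ into half-open grid cubes of side $\ell$. Then $\sigma$ meets at most $6\cdot5^D/\sqrt\e$ cubes. If $a'\le 1/4$, the entire vertex set of $\C_{a'}$ meets at most $4^D$ cubes.
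\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:cover}]
(i) Let $\lambda$ be uniform on $S$. Then $\langle x_\lambda,\phi(z)\rangle\le R/|S|$ for all $z$. Both $x_\lambda$ and $\mu$ are averages of vectors $\phi(z)$, so $\calE(\lambda)\le3R/|S|$. On the other hand, $\calE(\lambda)\ge T-a'\ge\sqrt\e/2$ by the Cone Lemma.

(ii) Suppose $a'>1/4$, and let $S$ contain one point of $\sigma$ from each cube that $\sigma$ meets. The kernel is a product over the coordinates, so for every $z$,
\[
\sum_{q\in S}K(z,q)\le\Big(1+2\sum_{i\ge0}e^{-i^2/2}\Big)^D\le5^D .
\]
Now apply (i). Suppose instead that $a'\le1/4$. Any two vertices $p,q$ of $\C_{a'}$ satisfy $2-2K(p,q)=\|v_p-v_q\|^2\le4a'$. Hence $\|p-q\|^2\le-2\log(1-2a')\le6\ell^2$, and the vertices meet at most four grid intervals in each coordinate.
\end{proof}

We shall also need to limit the number of points in each cube.

\begin{lemma}
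\label{l:net}
Let $\delta=\e\sqrt a/10$ and $a''=(1+\e/3)a$. Let $Q$ be a maximal $\delta$-separated subset of the vertices of $\C_a$, in the metric of $\R^D$. On homology, the inclusion $\C_a\subseteq\C_{a'}$ factors through the inclusion $\C_{a''}[Q]\subseteq\C_{a'}[Q]$. Each cube of Lemma~\ref{l:cover} contains at most $(C\sqrt D/\e)^D$ points of $Q$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:net}]
Let $\pi$ send each vertex of $\C_a$ to a nearest point of $Q$. The number $\sqrt{F_p(x)}$ is the norm of the pair $(x-v_p,v_p)$, so it changes by at most $\sqrt2\delta$ when $p$ is replaced by $\pi(p)$. Hence, for $\sigma\in\C_a$,
\[
\rad^2(\sigma\cup\pi(\sigma))\le(\sqrt a+\sqrt2\delta)^2\le a'' .
\]
So $\pi$ is a simplicial map $\C_a\to\C_{a''}[Q]$, contiguous in $\C_{a'}$ to the inclusion. For the last claim, cut the cube into $\lceil2\ell\sqrt D/\delta\rceil^D$ subcubes of diameter less than $\delta$, and use $\ell^2\le5a$.
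\end{proof}

\section{The Degree and Number of Long Bars}
\label{sec:upper}

\subsection{Data of Low Dimension}

If each simplex is close to a low-dimensional flat, then cycles of high degree die quickly. This is a simplex-by-simplex analogue of the width bounds of~\cite{BCM}.

\begin{lemma}[Flattening Lemma]
\label{l:flat}
Suppose that each vertex $p$ of $\C_a$ is assigned a vector $\xi_p\in\calH$ with $\|\xi_p-v_p\|\le\e\sqrt a/4$, and that for each $\sigma\in\C_a$ the affine hull of $\{\xi_p:p\in\sigma\}$ has dimension at most $k$. Then $H_j(\C_a)\to H_j(\C_{a'})$ is zero for $j>k+1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:flat}]
We first show that $W=\{\lambda\in\Delta_P:\Phi(\lambda)\le a'\}$ deformation retracts onto $\C_{a'}$. Process the simplices $\sigma\notin\C_{a'}$ in order of decreasing dimension. By~\eqref{eq:dual}, the relative interior of $\Delta_\sigma$ contains a point at which $\Phi>a'$. Since $\Phi$ is concave, a ray from that point stays in $W$ once it has entered $W$. So radial projection deforms $W\cap\Delta_\sigma$ onto $W\cap\partial\Delta_\sigma$ inside $W$, fixing the latter set. What remains at the end is $\C_{a'}$.

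Let $P_a$ be the vertex set of $\C_a$, and define the linear map
\[
\Xi:\Delta_{P_a}\to\calH\times\R,\qquad\Xi(\lambda)=\sum_p\lambda_p\big(\xi_p,\|v_p\|^2\big).
\]
On a fiber of $\Xi$, the first term of $\Phi$ in~\eqref{eq:dual} is constant, while $\|\sum_p\lambda_pv_p\|$ is at most $\sqrt a$ and varies by at most $\e\sqrt a/2$. Hence $\Phi$ varies by at most $\e a$ on each fiber.

The map $\Xi$ has a continuous section $s$ over its image: triangulate the image polytope, lift the vertices, and extend linearly. For $\lambda\in\C_a$, the segment from $\lambda$ to $s(\Xi(\lambda))$ lies in one fiber, and therefore in $W$. So the inclusion $\C_a\subseteq W$ is homotopic to a map that factors through $\Xi(\C_a)$. This is a polyhedron of dimension at most $k+1$.
\end{proof}

\begin{theorem}
\label{thm:upper-low}
For every $D\ge1$, $\displaystyle\ \kappa(D,\e)\le\e^{-1/2}\Big(C+\frac{C\log(1/\e)}D\Big)^D$.
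\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper-low}]
Let $a$ be the birth of a finite $\e$-long bar, and take the grid of the Covering Lemma. For a cube with center $z$, let $\Pi_z$ be the orthogonal projection onto the terms $l\le L$ of~\eqref{eq:taylor}. Its rank is $\binom{D+L}D$. For a point $p$ of that cube, $y:=\|p-z\|^2\le D\ell^2/4$, and so
\[
\|\phi(p)-\Pi_z\phi(p)\|^2=e^{-y}\sum_{l>L}\frac{y^l}{l!}\le2^{-L}e^{-y}(e^{2y}-1)\le2^{-L}\cdot2ye^y\le2^{-L}\cdot3aDe^{D/4}.
\]
This is at most $\e^2a/16$ for $L=\lceil C(D+\log(1/\e))\rceil$. Put $\xi_p=\Pi_z\phi(p)-\mu$. By the Covering Lemma, the Flattening Lemma applies with
\[
k\le\frac{6\cdot5^D}{\sqrt\e}\binom{D+L}D\le\frac6{\sqrt\e}\Big(\frac{5e(D+L)}D\Big)^D .
\]
The bar therefore has degree at most $k+1$.
\end{proof}

\subsection{Data of Arbitrary Dimension}

For large $D$ we replace the count of Taylor coefficients by a bound on a Morse index, in the manner of the Andreotti--Frankel argument~\cite[\S7]{Milnor}.

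\begin{theorem}
\label{thm:upper-all}
For every $D\ge1$, $\ \kappa(D,\e)\le CD\e^{-1}\log(D/\e)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper-all}]
Let $a$ be the birth of a finite $\e$-long bar, and take $Q$ and $a''$ from Lemma~\ref{l:net}. By that lemma and the Covering Lemma, every simplex of $\C_{a'}[Q]$ has at most $N$ vertices, where $\log N\le CD\log(D/\e)$. We work in the span of the vectors $v_p$, $p\in Q$, and let $U_c=\{x:\min_{p\in Q}F_p(x)\le c\}$. It suffices to show that $H_j(U_{a''})\to H_j(U_{a'})$ is zero for $j>22q/\e$, where $q=3+\lceil\log N\rceil$.

Let $g=a'-a''\ge\e a'/2$, and define
\[
s_p(x)=\frac{\max\{a'-F_p(x),0\}}g,\qquad S(x)=\sum_{p\in Q}s_p(x)^q .
\]
The function $S$ is twice continuously differentiable. It satisfies $U_{a''}\subseteq\{S\ge1\}$ and $\{S>0\}\subseteq U_{a'}$, and its Hessian is
\[
\nabla^2S=\frac{4q(q-1)}{g^2}\sum_ps_p^{q-2}(x-v_p)(x-v_p)^{\top}-\frac{2q}g\Big(\sum_ps_p^{q-1}\Big)I .
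\]
Fix $x$ with $S(x)\ge1/4$. At most $N$ of the numbers $s_p(x)$ are non-zero, and for these $\|x-v_p\|^2\le a'$. The first term of the Hessian is positive semidefinite. So the number of non-negative eigenvalues of $\nabla^2S$ is at most the trace of the first term divided by the scalar in the second. By H\"older's inequality, this quotient is at most
\[
\frac{2qa'}g\cdot\frac{\sum_ps_p^{q-2}}{\sum_ps_p^{q-1}}
\ \le\ \frac{4q}\e\cdot\frac{N^{1/(q-1)}}{\big(\sum_ps_p^{q-1}\big)^{1/(q-1)}}
\ \le\ \frac{4q}\e\cdot\frac e{S^{1/q}}\ \le\ \frac{22q}\e .
\]

The set $\{S\ge1/4\}$ is compact, so this eigenvalue count survives small $C^2$ perturbations of $S$. On a large ball containing $U_{a'}$ in its interior, choose such a perturbation $\tilde S$ that is a smooth Morse function with regular value $1/2$. Let $W=\{\tilde S\ge1/2\}$. If the perturbation is small enough, then
\[
U_{a''}\subseteq W\subseteq\{S\ge1/4\}\subseteq U_{a'} .
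\]
All critical points of $-\tilde S$ in its compact sublevel set $W$ have index at most $22q/\e$. By Morse theory~\cite[\S3]{Milnor}, $W$ has the homotopy type of a cell complex of at most this dimension.
\end{proof}

\subsection{Counting Long Bars}

\begin{theorem}
\label{thm:count}
For every $D$ and $\e$ there is a constant $C_{D,\e}$ such that every $n$-point dataset in $\R^D$ has at most $C_{D,\e}\,n^{21/\sqrt\e}$ bars that are $\e$-long. Conversely, let $m=\lfloor1/(2\sqrt\e)\rfloor$. For every $n>m$, some $n$-point dataset on a line has at least $\binom{n-1}m$ bars that are $\e$-long.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
We first confine the $\e$-persistent scales to a bounded range. Let $h=\min_p\|v_p\|$, attained at $p_0$. The center $x$ of a simplex of $\C_a$ is a convex combination of vectors of norm at most $\sqrt a$. So if $a\ge16h^2/\e^2$, then $F_{p_0}(x)\le(\sqrt a+h)^2+h^2\le a'$, and $\C_a$ lies in a cone inside $\C_{a'}$. Hence all $\e$-persistent scales lie in $[h^2,16h^2/\e^2]$.

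Next, let $a$ be $\e$-persistent. By Lemma~\ref{l:net}, the number of bars containing $[a,a']$ is at most the number of simplices of $\C_{a'}[Q]$. If $a'\le1/4$, then $|Q|$ is bounded in terms of $D$ and $\e$. Otherwise $Q$ is $(\e/30)$-separated. Let $M=\lceil12/\sqrt\e\rceil$ and $\rho=\sqrt{2\log M}$. Any $M+1$ points at pairwise distances greater than $2\rho$ satisfy the hypothesis of Lemma~\ref{l:cover}(i) with $R=2$, so no simplex contains them all. Every simplex is therefore covered by $M$ balls of radius $2\rho$ centered at points of $Q$. Each ball contains a number of points of $Q$ that is bounded in terms of $D$ and $\e$. In both cases, $\C_{a'}[Q]$ has at most $C_{D,\e}\,n^M$ simplices.

Now apply these two facts with $\e/3$ in place of $\e$. Every finite $\e$-long bar contains an interval $[a,(1+\e/3)a]$ with $a=h^2(1+\e/3)^i$ for an integer $i\ge0$. Only $O(\e^{-1}\log(1/\e))$ of these scales are $(\e/3)$-persistent. Since $\lceil12\sqrt{3/\e}\rceil\le21/\sqrt\e$, the upper bound follows.

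The lower bound is the familiar barcode of a regular simplex. Move $n$ points on a line far apart. The vectors $\phi(p)$ become orthonormal, and by~\eqref{eq:energy}, $\rad^2(\sigma)$ tends to $2-1/n-1/|\sigma|$. The limit is the filtration of a simplex by its skeleta. It has $\binom{n-1}m$ finite bars of degree $m-1$, each of ratio greater than $1+1/(2m(m+1))\ge1+\e$. By stability, these bars are $\e$-long once the points are far enough apart.
\end{proof}

\section{Long Bars of High Degree}
\label{sec:lower}

\subsection{Joins of Spheres}

Distant clusters are almost orthogonal in $\calH$, so their cycles combine into joins.

\begin{theorem}
\label{thm:lower-join}
For every $D\ge1$, $\ \kappa(D,\e)+1\ge D\lfloor1/(4\sqrt\e)\rfloor$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower-join}]
Let $m=\lfloor1/(4\sqrt\e)\rfloor$. Define the \emph{capacity} of a finite set by $\capa(\sigma)=1/\min_{\lambda\in\Delta_\sigma}\|x_\lambda\|^2$, with $\capa(\emptyset)=0$. This is the analogue for our kernel of maximum diversity~\cite{Meckes}. It is monotone under inclusion, and at least $1$ on non-empty sets.

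\emph{One cluster.} Let $\Sigma$ be the boundary of a simplicial polytope inscribed in the unit sphere of $\R^D$, with the origin in its interior. Let $X$ be its vertex set; for $D=1$ this is $\{-1,1\}$. We take $\Sigma$ so fine that all its simplices have capacity at most $1+1/(4m)$.

Suppose that $\lambda\in\Delta_X$ satisfies $\sum_p\lambda_pp=0$. In~\eqref{eq:taylor} with $z=0$, the term $l=1$ of $x_\lambda$ then vanishes. The other terms of each $\phi(p)$ have total squared norm $1-1/e$, so $\|x_\lambda\|^2\le1-1/e<2/3$. Consequently, $\lambda\mapsto\sum_p\lambda_pp$ maps the complex $Y=\{\sigma\subseteq X:\capa(\sigma)<3/2\}$ into $\R^D\setminus\{0\}$. The fundamental cycle $\zeta$ of $\Sigma$ is therefore non-zero in $\tilde H_{D-1}(Y)$. Choose a cocycle $\omega$ on $Y$ with $\omega(\zeta)=1$, and extend it by zero to the full simplex on $X$. Its coboundary is supported on simplices of capacity at least $3/2$.

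\emph{Many clusters.} Let $P$ consist of $M\ge m$ translates of $X$. Consider first the ideal filtration in which the feature vectors of different translates are orthogonal and $\mu$ is replaced by $0$. If $\sigma$ has parts $\sigma_1,\dots,\sigma_M$ in the translates, then minimizing over the masses given to the parts yields $\capa(\sigma)=\sum_i\capa(\sigma_i)$. By~\eqref{eq:energy}, $\rad^2(\sigma)=2-1/\capa(\sigma)$.

Graded by the number of vertices, the augmented chain complex of the simplex on $P$ is the tensor product of those of the translates. Let $\omega_0$ be the cochain dual to the empty simplex, and put
\[
Z=\zeta^{\otimes m}\otimes\emptyset^{\otimes(M-m)},\qquad\Omega=\omega^{\otimes m}\otimes\omega_0^{\otimes(M-m)} .
\]
Then $Z$ is a cycle of degree $mD-1$ whose simplices have capacity at most $m+1/4$, and $\Omega(Z)=\pm1$. By the Leibniz rule, a simplex in the support of the coboundary of $\Omega$ either has $m+1$ non-empty parts, or has $m$ non-empty parts of which one has capacity at least $3/2$. Its capacity is thus at least $m+1/2$. Hence $Z$ represents a non-zero class at all scales in $[b,d)$, where
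\[
b=2-\frac1{m+1/4},\qquad d=2-\frac1{m+1/2},\qquad\frac db>1+\frac1{15m^2}>1+\e .
\]

Finally, let $\eta$ be the largest kernel value between different translates. Then $\|\mu\|^2\le1/M+\eta$. By~\eqref{eq:energy}, the true squared radii differ from the ideal ones by at most $\eta+3\|\mu\|$. This is arbitrarily small when $M$ is large and the translates are far apart, while $b$ and $d$ do not depend on $M$. So the true filtration has an $\e$-long bar of degree $mD-1$.
\end{proof}

\subsection{Random Subsets of a Hypercube}

We now construct an $\e$-long bar of degree almost $1/\e$ from data of much smaller dimension. The low-degree features of the data will span a polytope with a large inscribed ball, and our cycle is the boundary of this polytope. The higher-degree features could allow the cycle to be filled early. We rule this out by showing that every convex combination representing the origin is spread over many points, so that its higher-degree features nearly cancel. This pair of properties is familiar from Kashin's theorem~\cite{Kashin}.

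We need a restricted isometry estimate for independent columns with heavy tails. Estimates of this type appear in~\cite{ALPT,GLPT}. The short proof below combines their decoupling and halving arguments with the reduction to flat vectors of~\cite{BDFKK}.

\begin{lemma}
\label{l:columns}
Let $N\ge3$, and let $X_1,\dots,X_N$ be independent random vectors of norm $R$ in a Euclidean space. Suppose that $\Pr[\,|\langle X_i,y\rangle|>\eta\|y\|\,]\le N^{-10}$ for all $i$ and $y$. Then, with probability at least $9/10$, every probability vector $\nu\in\R^N$ satisfies
\[
\bigg|\,\Big\|\sum_i\nu_iX_i\Big\|^2-R^2\|\nu\|^2\bigg|\le\frac12R^2\|\nu\|^2+C\eta^2\log N .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:columns}]
Write $Y_J=\sum_{j\in J}X_j$. Call an index $i\notin J$ \emph{bad for $J$} if $|\langle X_i,Y_J\rangle|>\eta\|Y_J\|$. Given the vectors indexed by $J$, these events are independent. So a set of size $m$ has more than $m/2$ bad indices with probability at most $(N\cdot N^{-10})^{m/2}$. As $\sum_{m\ge1}N^mN^{-9m/2}\le1/10$, we may assume that every set $J$ has at most $|J|/2$ bad indices.

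For real $m\ge0$, let $A(m)$ be the maximum of $\|Y_J\|$ over $|J|\le m$. Let $B(m)$ be the maximum of $|\langle Y_I,Y_J\rangle|$ over disjoint sets $I,J$ of size at most $m$. Given such sets, let $I'$ consist of the indices in $I$ that are bad for $J$, and $J'$ of the indices in $J$ that are bad for $I'$. Then
\[
\langle Y_I,Y_J\rangle=\langle Y_{I\setminus I'},Y_J\rangle+\langle Y_{I'},Y_{J\setminus J'}\rangle+\langle Y_{I'},Y_{J'}\rangle .
\]
Hence $B(m)\le2\eta mA(m)+B(m/2)$. Since $B(m)=0$ for $m<1$, we get $B(m)\le4\eta mA(m)$.

If $I$ is a uniformly random subset of $J$, then $\|Y_J\|^2-R^2|J|=4\,\E\langle Y_I,Y_{J\setminus I}\rangle$. Therefore
\[
\big|\,\|Y_J\|^2-R^2|J|\,\big|\le16\eta|J|A(|J|),\qquad\text{and so}\qquad A(m)\le R\sqrt m+16\eta m .
\]
Now let $J\subseteq I$. The indices of $I\setminus J$ that are bad for $J$ contribute at most $B(|J|)$ to $\langle Y_I,Y_J\rangle$ in absolute value, and the other indices of $I\setminus J$ at most $\eta|I|A(|J|)$. Thus
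\begin{equation}
\label{eq:nested}
\big|\langle Y_I,Y_J\rangle-R^2|I\cap J|\big|\le21\eta|I|\big(R\sqrt{|J|}+16\eta|J|\big).
\end{equation}

The sets $I_s=\{i:\nu_i>s\}$, $s\ge0$, are nested, and
\[
\sum_i\nu_iX_i=\int Y_{I_s}\,ds,\qquad\int|I_s|\,ds=1,\qquad\iint|I_s\cap I_{s'}|\,ds\,ds'=\|\nu\|^2 .
\]
If $\nu^*$ is the decreasing rearrangement of $\nu$, then also
\[
\int\sqrt{|I_s|}\,ds=\sum_i\nu_i^*\big(\sqrt i-\sqrt{i-1}\big)\le\|\nu\|\sqrt{1+\log N}.
\]
Integrating~\eqref{eq:nested} over all pairs $s,s'$ bounds the left side of the claimed inequality by $42\eta\big(R\|\nu\|\sqrt{1+\log N}+16\eta\big)$. The inequality of arithmetic and geometric means completes the proof.
\end{proof}

For $x\in\{-1,1\}^h$ and $S\subseteq[h]$, let $\chi_S(x)=\prod_{i\in S}x_i$. We use the hypercontractive inequality~\cite[Chapters~9 and~10]{ODonnell}: for the uniform measure and every $q\ge2$,
\begin{equation}
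\label{eq:hyper}
\Big\|\sum_Sc_S\chi_S\Big\|_{L^q}^2\le\sum_S(q-1)^{|S|}c_S^2 .
\end{equation}

\begin{theorem}
\label{thm:lower-cube}
For every integer $k\ge1$ and every $D\ge\e^{-1/k}$,
\[
\kappa(D,\e)+1\ \ge\ \e^{-1}\big(\log(1/\e)\big)^{-7k^2}.
\]
The bound is attained by a dataset of at most $\lceil1/\e\rceil$ points and diameter at most $1$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower-cube}]
Let $\Lambda=\log(1/\e)$, which exceeds a large absolute constant, and let $h=\lfloor\e^{-1/k}\Lambda^{-4k}\rfloor\le D$. If $h<\Lambda^2$, then $\e^{-1/k}<\Lambda^{7k}$ and the claim is trivial. So assume that $h\ge\Lambda^2$, which implies $k\le\Lambda$. Set
\[
N=\lceil1/\e\rceil,\qquad q=10\log N,\qquad\theta=\Lambda^{-3k},\qquad\tau=\theta/h,\qquad\rho=3^{-k}/8 .
\]
Note that $q\le11\Lambda\le h$, so $q\tau\le\theta$.

\emph{The dataset.} Choose $x_1,\dots,x_N$ independently and uniformly from $\{-1,1\}^h$. They are distinct except with probability at most $N^22^{-h}\le1/10$. Let $P=\{sx_1,\dots,sx_N\}\subset\R^h\subseteq\R^D$, where $\tanh(s^2)=\tau$. Its squared diameter is at most $4s^2h\le8\theta\le1$. With $\gamma=(1+\tau)^{-h}\ge1/e$, we have for $x,y\in\{-1,1\}^h$
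\[
K(sx,sy)=\prod_{i=1}^h\frac{1+\tau\chi_{\{i\}}(x)\chi_{\{i\}}(y)}{1+\tau}=\gamma\sum_{S\subseteq[h]}\tau^{|S|}\chi_S(x)\chi_S(y).
\]
Up to an isometry, we may thus take $\phi(sx)=\sqrt\gamma\,(\tau^{|S|/2}\chi_S(x))_S$. Define the low-degree and high-degree parts
\[
\chi(x)=\big(\chi_S(x)\big)_{1\le|S|\le k}\in\R^m,\qquad Z(x)=\big(\tau^{|S|/2}\chi_S(x)\big)_{|S|>k}.
\]
The dimension $m$ satisfies $(h/k)^k\le m\le h^k$, and hence
\begin{equation}
\label{eq:m}
\e^{-1}\Lambda^{-6k^2}\le m\le N\Lambda^{-4k^2}.
\end{equation}
For $\nu\in\R^N$, write $\chi(\nu)=\sum_i\nu_i\chi(x_i)$, and define $\chi_S(\nu)$ and $Z(\nu)$ in the same way. Let $u$ be the uniform probability vector. By~\eqref{eq:energy}, there is a number $a_*$, independent of $\lambda$, such that
\begin{equation}
\label{eq:cube}
\Phi(\lambda)=a_*-\gamma\Big(\sum_{1\le|S|\le k}\tau^{|S|}\chi_S(\lambda+u)^2+\|Z(\lambda+u)\|^2\Big).
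\end{equation}

\emph{The polytope contains a ball.} For a unit vector $y\in\R^m$, the function $f=\langle y,\chi\rangle$ has mean zero and $L^2$ norm $1$. By~\eqref{eq:hyper} and H\"older's inequality, $\|f\|_{L^1}\ge\|f\|_{L^4}^{-2}\ge3^{-k}$. So its positive part satisfies $\E f_+\ge4\rho$. As in the small-ball method~\cite{Mendelson}, we transfer this to the sample by symmetrization and the contraction principle~\cite[Lemma~6.3 and Theorem~4.12]{LT}. With independent random signs $\xi_i$, they give
\[
\E\sup_{\|y\|=1}\Big|\frac1N\sum_i\langle y,\chi(x_i)\rangle_+-\E\langle y,\chi\rangle_+\Big|\le4\,\E\Big\|\frac1N\sum_i\xi_i\chi(x_i)\Big\|\le4\sqrt{m/N}.
\]
Also $\E\|\chi(u)\|\le\sqrt{m/N}$, and $\sqrt{m/N}\le\rho/20$ by~\eqref{eq:m}. By Markov's inequality, with probability at least $8/10$ the supremum is at most $2\rho$ and $\|\chi(u)\|\le\rho$. In that case the polytope $\Gamma=\conv\{\chi(x_1),\dots,\chi(x_N)\}$ has support function at least $2\rho$ in every unit direction. Therefore
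\begin{equation}
\label{eq:ball}
\Gamma\text{ contains the ball of radius $\rho$ centered at }-\chi(u).
\end{equation}

\emph{The high-degree part is small.} We apply Lemma~\ref{l:columns} twice. Its tail hypothesis follows from~\eqref{eq:hyper} and Markov's inequality for the $q$-th moment, since $e^{-q}=N^{-10}$. For the vectors $(\chi_S(x_i))_{|S|=k}$, the parameters are $R^2=\binom hk$ and $\eta^2=e^2q^k$. For the vectors $Z(x_i)$, they are
\[
R^2=\sum_{l>k}\tau^l\binom hl\le2\theta\tau^k\binom hk,\qquad\eta^2=e^2(q\tau)^{k+1}.
\]
Both conclusions hold with probability at least $8/10$. Suppose that a probability vector $\nu$ has $\chi(\nu)=0$. The first conclusion gives $\binom hk\|\nu\|^2\le Cq^{k+1}$. The second then gives
\begin{equation}
\label{eq:tail}
\|Z(\nu)\|^2\le C\theta\tau^kq^{k+1}+C\tau^{k+1}q^{k+2}\le C\theta\tau^kq^{k+1}\le\tau^k\rho^2/8,
\end{equation}
by the choice of $\theta$. The failure probabilities add up to at most $1/2$, so we can fix a sample of distinct points for which~\eqref{eq:ball} and~\eqref{eq:tail} hold.

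\emph{The bar.} Let
\[
b=a_*-\gamma\tau^k\rho^2,\qquad d=a_*-\gamma\tau^k\rho^2/2 .
\]
Triangulate the boundary of $\Gamma$ without adding vertices, and regard the triangulation as a complex $\Sigma$ on $P$. It is a sphere of dimension $m-1$. By~\eqref{eq:ball}, every $\lambda\in\Sigma$ has $\|\chi(\lambda+u)\|\ge\rho$, and hence $\Phi(\lambda)\le b$ by~\eqref{eq:cube}. So $\Sigma\subseteq\C_b$, and in particular $b>0$.

On the other hand, suppose that $\lambda\in\Delta_P$ satisfies $\chi(\lambda+u)=0$. Applying~\eqref{eq:tail} to $\nu=(\lambda+u)/2$ gives $\Phi(\lambda)\ge d$. Such a $\lambda$ exists by~\eqref{eq:ball}, so $d\le T\le3$. Moreover, no such $\lambda$ lies in $\C_a$ for $a<d$. For $b\le a<d$, the map $\lambda\mapsto\chi(\lambda+u)$ therefore sends $\C_a$ into $\R^m\setminus\{0\}$. It sends $\Sigma$ homeomorphically onto the boundary of a convex body with the origin in its interior. Hence $\Sigma$ is non-zero in $H_{m-1}(\C_a)$ for all these $a$, and some bar of degree $m-1$ contains $[b,d)$. Finally,
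\[
\frac db-1\ \ge\ \frac{\gamma\tau^k\rho^2}6\ >\ \Lambda^{-4k^2}h^{-k}\ \ge\ \e .
\]
The bar is $\e$-long, and~\eqref{eq:m} gives the theorem.
\end{proof}

\section{Proof of Main Result}
\label{sec:main}

We can now state the main result in full.

\begin{theorem}
\label{thm:main}
There are absolute constants $C,\e_0>0$ such that the following hold for all $0<\e\le\e_0$ and all $D\ge1$.
\begin{enumerate}
\item[(i)] $\displaystyle D\Big\lfloor\frac1{7\sqrt\e}\Big\rfloor\ \le\ t(D,\e)\ \le\ \min\bigg\{\frac1{\sqrt\e}\Big(C+\frac{C\log(1/\e)}D\Big)^D,\ \ \frac{CD}\e\log\frac D\e\bigg\}$.
\item[(ii)] If $k\ge1$ is an integer and $D\ge\e^{-1/k}$, then $t(D,\e)\ge\e^{-1}\big(\log(1/\e)\big)^{-8k^2}$.
\end{enumerate}
\end{theorem}

It remains to pass from degrees to dimensions.

\begin{lemma}[Realization Lemma]
\label{l:model}
$\kappa(D,3\e)+1\le t(D,\e)\le\kappa(D,\e)+2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:model}]
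A $3\e$-long bar has ratio greater than $(1+\e)^2$, so every $\e$-model has a bar of the same degree. A finite union of balls in $\R^t$ has no homology in degrees $t$ and above. This proves the first inequality.

For the second, let $t=\kappa(D,\e)+2$ and fix a dataset in $\R^D$. Delete from its diagram all bars that are not $\e$-long. The remaining diagram $\mathcal D$ is $\sqrt{1+\e}$-close to the original one. It consists of the infinite bar $[a_0,\infty)$ and of finite bars $[b_i,d_i)$ of degrees $j_i\le t-2$, where $b_i\ge a_0>0$. Let $A$ be its largest finite endpoint.

Place in $\R^t$ one simplex of dimension $j_i+1$ for each $i$, so that these simplices meet only in a common vertex $o$. Filter their union $X$ by letting $o$ enter at $a_0$, the rest of the boundary of the $i$-th simplex at $b_i$, and its interior at $d_i$. This filtration $(X_a)$ has diagram $\mathcal D$.

Triangulate a cube $B\supseteq X$ so that every $X_a$ is a full subcomplex. Let $g:B\to\R$ be the piecewise linear function whose value at a vertex is its entry time if it lies in $X$, and $A$ otherwise. The sublevel set $\{g\le a\}$ deformation retracts onto the subcomplex spanned by the vertices of value at most $a$. That subcomplex is $X_a$ for $a<A$, and $B$ for $a\ge A$. Since $X$ is contractible, the sublevel filtration of $g$ also has diagram $\mathcal D$.

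Given $\eta>0$, dilate $B$ until $g$ is $\sqrt\eta$-Lipschitz. Take a finite set $Y\subset B$ such that every point of $B$ is within distance $\sqrt\eta$ of $Y$, and give each $y\in Y$ the weight $-g(y)$. The power distance $G(x)=\min_{y\in Y}(\|x-y\|^2+g(y))$ satisfies $g-\eta/4\le G\le g+2\eta$ on $B$. Moving a point of $\R^t$ straight towards its nearest point in $B$ does not increase its distance to any $y\in Y$. So $G$ has the same diagram on $\R^t$ as on $B$. As $g\ge a_0$, stability shows that this diagram is $\sqrt{1+\e}$-close to $\mathcal D$ when $\eta$ is small enough. The weighted set $Y$ is then an $\e$-model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from the Realization Lemma and Theorems~\ref{thm:upper-low} and~\ref{thm:upper-all}. For the lower bounds, apply Theorems~\ref{thm:lower-join} and~\ref{thm:lower-cube} with $3\e$ in place of $\e$, and use $4\sqrt3<7$ and $\log(1/\e)\ge3$.
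\end{proof}

\begin{corollary}
\label{cor:exponents}
Let $\e\to0$, with $D$ depending on $\e$. If $D=o(\log(1/\e))$, then $t(D,\e)=\e^{-1/2+o(1)}$. If $\exp(\log^{2/3}(1/\e))\le D\le\e^{-o(1)}$, then $t(D,\e)=\e^{-1+o(1)}$. In particular, there are no constants $c_1$ and $c_2<1$ such that $t(D,\e)=O(D^{c_1}\e^{-c_2})$ uniformly in $D$ and $\e$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:exponents}]
Let $\Lambda=\log(1/\e)$. If $D=o(\Lambda)$, then $D\log(C+C\Lambda/D)=o(\Lambda)$, and part (i) of Theorem~\ref{thm:main} gives the first claim. For the second, use the last bound of part (i), and part (ii) with $k=\lceil\Lambda^{1/3}\rceil$, for which $k^2\log\Lambda=o(\Lambda)$. The third claim follows from the second.
\end{proof}

\begin{remark}
\label{rem:recomputed}
The freedom to choose the weights cannot be dropped from the upper bounds. Suppose that the weight of each point of the model must be minus its squared distance to the centroid of the model, as in~\cite{BD23}, and put this centroid at the origin. By the proof of Theorem~\ref{thm:count}, $n\ge4$ distant points on a line have $n$ bars of degree $0$ containing $[1,1.24]$. An $\e$-model with $\e\le1/100$ then has $n$ points of squared norm at most $1.01$, no two of which span an edge at scale $1.2$. Taking one endpoint as the center shows that their squared distances exceed $0.19$. A volume argument gives $t=\Omega(\log n)$, however many points the model has.
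\end{remark}

\section{Conclusion}
\label{sec:concl}

The dimension of an optimal Euclidean model for the GKPD diagram is bounded in terms of $D$ and $\e$ alone. Its exponent in $1/\e$ is $1/2$ for $D=o(\log(1/\e))$, and $1$ for $\exp(\log^{2/3}(1/\e))\le D\le\e^{-o(1)}$. We do not know where between these ranges the exponent changes, or whether the logarithmic factor is needed in fixed dimension. When $D$ is much larger than $1/\e$, a gap remains between $D\e^{-1/2}$ and $D\e^{-1}\log(D/\e)$. It is also open whether models of nearly optimal dimension can be computed without first computing the diagram.

\begin{thebibliography}{99}
\small

\bibitem{ALPT} R.~Adamczak, A.~E.~Litvak, A.~Pajor and N.~Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. \emph{Constr. Approx.} 34, 2011.

\bibitem{ABDL} S.~Arya, J.-D.~Boissonnat, K.~Dutta and M.~Lotz. Dimensionality reduction for $k$-distance applied to persistent homology. \emph{J. Appl. Comput. Topol.} 5, 2021.

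\bibitem{BCM} A.~Balitskiy, B.~Coskunuzer and F.~M\'emoli. Geometric bounds for persistence. arXiv:2403.13980.

\bibitem{BL} U.~Bauer and M.~Lesnick. Induced matchings and the algebraic stability of persistence barcodes. \emph{J. Comput. Geom.} 6(2), 2015.

\bibitem{BD23} J.-D.~Boissonnat and K.~Dutta. Dimensionality reduction for persistent homology with Gaussian kernels. arXiv:2301.03321.

\bibitem{BD24} J.-D.~Boissonnat and K.~Dutta. A Euclidean embedding for computing persistent homology with Gaussian kernels. In \emph{ESA 2024}, LIPIcs 308, 29:1--29:18.

\bibitem{BDFKK} J.~Bourgain, S.~Dilworth, K.~Ford, S.~Konyagin and D.~Kutzarova. Explicit constructions of RIP matrices and related problems. \emph{Duke Math. J.} 159, 2011.

\bibitem{CO} F.~Chazal and S.~Oudot. Towards persistence-based reconstruction in Euclidean spaces. In \emph{SoCG 2008}.

\bibitem{CP} D.~Chen and J.~M.~Phillips. Relative error embeddings of the Gaussian kernel distance. In \emph{ALT 2017}.

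\bibitem{CKR1} A.~Choudhary, M.~Kerber and S.~Raghvendra. Polynomial-sized topological approximations using the permutahedron. arXiv:1601.02732.

\bibitem{CKR2} A.~Choudhary, M.~Kerber and S.~Raghvendra. Improved topological approximations by digitization. arXiv:1812.04966.

\bibitem{CKS} A.~Cotter, J.~Keshet and N.~Srebro. Explicit approximations of the Gaussian kernel. arXiv:1109.4603.

\bibitem{DD1} S.~Dutta and K.~Dutta. Low-dimensional embeddings for Gaussian kernels on manifolds. arXiv:2609.15179.

\bibitem{DD2} S.~Dutta and K.~Dutta. Low-dimensional embeddings for Gaussian scale-mixture kernels on manifolds. arXiv:2612.50511.

\bibitem{EKK} H.~Edelsbrunner, M.~Kahle and S.~Kanazawa. Maximum persistent Betti numbers of \v{C}ech complexes. arXiv:2409.05241.

\bibitem{GLPT} O.~Gu\'edon, A.~E.~Litvak, A.~Pajor and N.~Tomczak-Jaegermann. On the interval of fluctuation of the singular values of random matrices. \emph{J. Eur. Math. Soc.} 19, 2017.

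\bibitem{Jain} V.~Jain. The sharp dimension bound in the Johnson--Lindenstrauss lemma. arXiv:2608.13782.

\bibitem{Kashin} B.~S.~Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Math. USSR Izv.} 11, 1977.

\bibitem{LN} K.~G.~Larsen and J.~Nelson. Optimality of the Johnson--Lindenstrauss lemma. In \emph{FOCS 2017}.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Lotz} M.~Lotz. Persistent homology for low-complexity models. \emph{Proc. R. Soc. A} 475, 2019.

\bibitem{McCabe} K.~McCabe. Lower bounds for approximating the Vietoris--Rips filtration. arXiv:2607.06524.

\bibitem{Meckes} M.~W.~Meckes. Positive definite metric spaces. \emph{Positivity} 17, 2013.

\bibitem{Mendelson} S.~Mendelson. Learning without concentration. \emph{J. ACM} 62, 2015.

\bibitem{Milnor} J.~Milnor. \emph{Morse Theory}. Princeton University Press, 1963.

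\bibitem{ODonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{PWZ} J.~M.~Phillips, B.~Wang and Y.~Zheng. Geometric inference on kernel density estimates. In \emph{SoCG 2015}.

\bibitem{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NeurIPS 2007}.

\bibitem{Sheehy} D.~R.~Sheehy. The persistent homology of distance functions under random projection. In \emph{SoCG 2014}.

\end{thebibliography}

\end{document}
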